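# A Short Proof of Convergence for Soft Decentralized Expected SARSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martucci, Meylahn, Arslan and Yüksel (2026) proved that Soft Decentralized Expected SARSA (SDES) with long batches plays an $\epsilon$-greedy Nash equilibrium with high probability in weakly acyclic stochastic games. We give a short, self-contained proof for the same parameters and every Robbins–Monro schedule. It applies one inequality for weighted averages twice and ends with a union bound. It needs no stochastic approximation theorem, no separate uniformity argument, and no recursion for the equilibrium probability. We weaken the non-degeneracy assumption of the original proof and show that it cannot be dropped. We also give a short derivation of the basin bounds in the same paper.

**Keywords:** soft policy updating, weakly acyclic games, decentralized reinforcement learning, basins of attraction

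## 1 Introduction

Agents that learn side by side keep changing each other's environment. A common remedy is to freeze all policies during a long batch, estimate Q-values, and let each agent revise with some probability afterwards. In Decentralized Q-learning (Arslan and Yüksel, 2017), a revision is a jump to an estimated best response. In SDES (Martucci et al., 2026), it moves the Q-values that define the policy only part of the way to the new estimate.

The main theorem on SDES (Martucci et al., 2026, Theorem 13) says that these gradual revisions still lead to equilibrium in weakly acyclic games. Within a batch, its proof invokes a general stochastic approximation lemma and then adapts a coupling argument to obtain uniformity in the starting Q-values. Across batches, it derives a recursion for the probability of being at equilibrium and analyzes that recursion.

In this paper we replace both parts. Within a batch, we measure the noise at the limiting Q-values, where it does not depend on the starting table. One pathwise estimate then gives convergence and uniformity together. Across batches, we look only at a fixed number of batches before the present. Play is at equilibrium unless one of those batches produced a bad estimate or the revision coins never showed a suitable pattern.

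### 1.1 Related Work

**Provably Convergent Learning in Games.** The proof of Martucci et al. (2026) is the only earlier proof of their theorem that we know. We keep its division into two time scales, due to Arslan and Yüksel (2017), and its observation that repeated soft revisions by one agent produce a best response. That inertia lets play follow a prescribed path is the argument of Young (2004), quantified by Gao et al. (2021). Proofs in this area usually finish by balancing the probabilities of entering and leaving equilibrium (Foster and Young, 2006; see Yongacoglu et al., 2025, Section 3.3). Our finite window is closer to the comparison with an idealized chain in Yongacoglu et al. (2022), although we need no second process.

**Stochastic Approximation.** The standard convergence proofs for Q-learning and SARSA are those of Jaakkola et al. (1994), Tsitsiklis (1994) and Singh et al. (2000). Our within-batch argument combines two known devices. One is to evaluate the noise at the fixed point (Szepesvári and Littman, 1999; Wainwright, 2019). The other is to absorb a convergent noise series and then argue deterministically (Kushner and Clark, 1978; see also Karandikar and Rao, 2024).

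**Deterministic Learning Dynamics.** For the basin bounds we borrow the exponential change of time that links best-response dynamics to fictitious play (Brown, 1951; Hofbauer et al., 2009).

### 1.2 Contributions

1. Theorem 6 is the convergence theorem, with an explicit two-term error bound. Its proof, in Appendix A.1, relies only on the contraction principle, recurrence of finite irreducible Markov chains, and almost sure convergence of $L^2$-bounded martingales.
2. Proposition 7 shows that the theorem is false if tied best responses are allowed without restriction.
3. Theorem 8 recovers the basin bounds of Martucci et al. (2026, Theorem 17), under the initial law used in their calculation, without integrating hitting-time densities.

## 2 Setting

We recall the definitions (Section 2.1), the example used for the basin bounds (Section 2.2), and the algorithm (Section 2.3).

### 2.1 Notation and Definitions

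**Definition 1 (Stochastic Game).** There are $N$ agents, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel $p(s'\mid s,\boldsymbol a)$, rewards with $|r_i(s,\boldsymbol a)|\le R_{\max}$, and a discount factor $\gamma\in[0,1)$. The initial state has an arbitrary law.

We write $\bar q=R_{\max}/(1-\gamma)$ and use $\|\cdot\|$ for the maximum norm.

**Assumption 2 (Reachability).** For any states $s,s'$, some finite sequence of joint actions leads from $s$ to $s'$ with positive probability.

**Definition 3 ($\epsilon$-greedy Policies and Equilibria).** Let $\epsilon\in(0,1)$. The *$\epsilon$-greedy policy with base* $g:\mathcal S\to\mathcal A_i$ plays $g(s)$ with probability $1-\epsilon$ and a uniformly random action otherwise. For a profile $\pi$ of such policies, $V_i^\pi(s)$ is agent $i$'s expected discounted return from $s$.

A policy $\pi_i$ is an *$\epsilon$-greedy best response* ($\epsilon$-BR) to $\pi_{-i}$ if, for every $s$, it maximizes $V_i^{(\pi_i,\pi_{-i})}(s)$ among $\epsilon$-greedy policies. A profile in which every agent plays an $\epsilon$-BR is an *$\epsilon$-greedy Nash equilibrium* ($\epsilon$-NE). These profiles form the set $\Pi^\epsilon_{\rm eq}$.

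**Definition 4 (Weak Acyclicity).** The game is *weakly acyclic* if every profile is joined to an $\epsilon$-NE by a finite path, each step of which switches one agent who is not playing an $\epsilon$-BR to an $\epsilon$-BR.

For a table $q:\mathcal S\times\mathcal A_i\to\mathbb R$, the mean of $q(s,\cdot)$ under its own $\epsilon$-greedy policy is

$$
Mq(s)=(1-\epsilon)\max_a q(s,a)+\frac{\epsilon}{|\mathcal A_i|}\sum_a q(s,a).
$$

Clearly $\|Mq-Mq'\|\le\|q-q'\|$. By the contraction principle, when the opponents play $\pi_{-i}$ the equation

$$
q(s,a)=\mathbb E\big[r_i+\gamma Mq(s')\mid s,\ a_i=a\big] \tag{1}
$$

has a unique solution $q_i^{\pi_{-i}}$, and its norm is at most $\bar q$. We call it the *target*.

As usual, $\pi_i$ is an $\epsilon$-BR exactly when its base $g$ maximizes every row of the target $q^*=q_i^{\pi_{-i}}$. To check this, put $G(s)=\max_a q^*(s,a)-q^*(s,g(s))\ge0$. Averaging (1) over $a\sim\pi_i(\cdot\mid s)$ and iterating gives

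$$
V_i^\pi(s)=Mq^*(s)-(1-\epsilon)\,\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kG(s_k)\,\Big|\,s_0=s\Big],
$$

which is maximal for all $s$ if and only if $G\equiv0$.

**Assumption 5 (Unique Best Responses).** Every row $q_i^{\pi_{-i}}(s,\cdot)$ of every target has a unique maximizer.

Martucci et al. assume more, namely that all entries of each row are distinct. They impose this in their Appendix B.1 and mention it among their limitations, although the displayed theorem omits it.

### 2.2 Illustrative Environment

This subsection is needed only for Theorem 8. Two agents repeat the Prisoner's Dilemma with actions $C,D$ and the usual payoffs $T>R>P>S$. The state is BC if both cooperated in the last round and A1D otherwise. Listing the action in BC first, the four bases are

$$
\mathrm{AD}=(D,D),\quad \mathrm{GT}=(C,D),\quad \mathrm{AGT}=(D,C),\quad \mathrm{AC}=(C,C).
$$

With $h=\epsilon/2$, define

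$$
x=h(T-R)+(1-h)(P-S),\qquad y=(1-h)(T-R)+h(P-S),
$$

$$
W=\frac{(1-\epsilon)(R-P)}{1-\gamma(1-\epsilon)},\qquad b=\gamma(1-h)W-y,\qquad c=x-\gamma hW.
$$

Solving $b>0$ and $c>0$ for $\gamma$ gives the range $\gamma_{c_1}<\gamma<\gamma_{c_2}$ of Martucci et al., in which (AD, AD) and (GT, GT) are both equilibria.

### 2.3 Algorithm

Fix $\alpha,\epsilon,\lambda\in(0,1)$, a batch size $K$, and step sizes $\tilde\alpha_\nu\in[0,1]$ with $\sum_\nu\tilde\alpha_\nu=\infty$ and $\sum_\nu\tilde\alpha_\nu^2<\infty$. Each agent starts with a possibly random table $q_{\rm act}$ of norm at most $\bar q$.

**Algorithm 1 (SDES).** In batch $\ell=0,1,2,\dots$, each agent does the following.

1. Adopt the $\epsilon$-greedy policy whose base maximizes $q_{\rm act}$, with a fixed rule for ties. Set $q_{\rm val}\leftarrow q_{\rm act}$.
2. Play this policy for $K$ steps. On the $\nu$-th visit to $(s,a)$ in this batch, with reward $r$ and next state $s'$, set
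$$q_{\rm val}(s,a)\leftarrow(1-\tilde\alpha_\nu)\,q_{\rm val}(s,a)+\tilde\alpha_\nu\big(r+\gamma Mq_{\rm val}(s')\big).$$
3. Toss a fresh independent coin. With probability $1-\lambda$, *revise*:
$$q_{\rm act}\leftarrow(1-\alpha)q_{\rm act}+\alpha q_{\rm val}.$$

Let $\pi_\ell$ be the profile played in batch $\ell$. Since $R_{\max}+\gamma\bar q=\bar q$, all tables keep norm at most $\bar q$.

## 3 Results

We state the convergence theorem first and the basin bounds second. Complete proofs are in Appendix A.

### Convergence

**Theorem 6 (Convergence of SDES).** *Let all agents use Algorithm 1 in a weakly acyclic game satisfying Assumptions 2 and 5. There are constants $J\in\mathbb N$ and $\rho\in(0,1)$, and a sequence $\theta_K\to0$, such that for all $K,n\ge1$ and all $\ell\ge nJ$,*

$$
\mathbb P\big[\pi_\ell\notin\Pi^\epsilon_{\rm eq}\big]\le(1-\rho)^n+nJ\,\theta_K. \tag{2}
$$

*In particular, for every $\eta>0$ there are finite $\widetilde K$ and $\widetilde\ell$ such that $\mathbb P[\pi_\ell\in\Pi^\epsilon_{\rm eq}]\ge1-\eta$ whenever $K\ge\widetilde K$ and $\ell\ge\widetilde\ell$.*

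*Proof sketch.* Steps 2 and 3 both form weighted averages, and a weighted average eventually inherits any bound on its inputs.

*Within each batch.* Let $d$ be the limit superior of the worst error over all starting tables. Adding the tail of the noise series to the error cancels the noise. What remains is an average of inputs that are asymptotically bounded by $\gamma d$. Hence $d\le\gamma d$, so $d=0$.

*Across batches.* If the last $nJ$ estimates are accurate, one suitable run of $J$ rounds of coins takes play to an equilibrium, and it stays there. The two terms of (2) bound the two ways in which this can fail.

**Proposition 7 (Ties).** *There is a weakly acyclic game satisfying Assumption 2 in which, for initial Q-values independent and uniform on $[-\bar q,\bar q]$, we have $\mathbb P[\pi_\ell\in\Pi^\epsilon_{\rm eq}]\le3/4$ for all $K$ and $\ell$.*

### Basins of Attraction

In the game of Section 2.2, run Algorithm 1 with $q_{\rm val}$ in Step 3 replaced by the exact target. Let the four differences $\Delta_i(s)=q_{{\rm act},i}(s,D)-q_{{\rm act},i}(s,C)$ start independent and uniform on an interval $[-w,w]$. Put $\mathrm{BoA}=\lim_\ell\mathbb P[\pi_\ell=(\mathrm{GT},\mathrm{GT})]$.

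Let $\varphi(z)=z/2$ for $0\le z\le1$ and $\varphi(z)=1-1/(2z)$ for $z\ge1$. Define

$$
\hat B=\varphi(b/x),\qquad \hat C=\varphi(c/y),\qquad \hat D=\frac{b^3-\max(b-x,0)^3}{6bx(b+y)}.
$$

**Theorem 8 (Basin Bounds).** *Suppose $b,c>0$.*

*(i) For all $\alpha,\lambda\in(0,1)$, we have $1/16\le\mathrm{BoA}\le3/4$.*

*(ii) As $\alpha,\lambda\to0$, every limit point of $\mathrm{BoA}$ lies between $\frac1{16}(1+2\hat B+2\hat C+2\hat D)$ and $\frac1{16}(8+2\hat B+2\hat D)$.*

*(iii) Let $T=1$, $S=0$ and $3P+R>2$. As $(\gamma,\epsilon)\to(1,0)$, the upper bound in (ii) tends to $11/16$, and the lower bound has limit inferior at least $\frac1{16}\big(4+2\frac{3P-1}{3P-R}\big)$.*

## 4 Discussion

The table shows what becomes of each component of the original convergence proof.

| Martucci et al. (2026), Appendix B.1 | Appendix A.1 below |
|---|---|
| A cited stochastic approximation lemma, then a cited coupling argument for uniformity | One pathwise estimate, proved in full |
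| Tracking in norm, with a separate argument for absorption | The sign of one difference of Q-values |
| Probability of reaching equilibrium, conditioned on accurate estimates | Probability of a pattern of coins |
| A recursion, a case analysis around its fixed point, and an extension to times inside a block | One union bound |

*Dependence.* Early coins affect later policies, and hence the accuracy of later estimates. Conditioning on accuracy can therefore bias the coins. The union bound avoids this issue because it needs no independence between the two.

*Limitations.* We give no rate for $\theta_K$, and $\rho$ may be very small. Theorem 8 assumes uniform initial *differences*, as the calculations of Martucci et al. do. Their Definition 11 instead draws the Q-values themselves uniformly, which makes the differences triangular, and we do not claim (ii) or (iii) for that law. Theorem 6 holds for every initial law.

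## 5 Conclusion

SDES converges because long batches are accurate from every starting table, and because accurate revisions both create and preserve best responses. Both facts follow from the same averaging inequality, and a union bound over the most recent batches joins them.

## Appendix A. Proofs

### A.1 Proof of Theorem 6

Suppose $u_{k+1}=(1-\beta_k)u_k+\beta_kv_k$ with $\beta_k\in[0,1]$ and $v_k\le\kappa$ for $j\le k<n$. Then $u_{k+1}-\kappa\le(1-\beta_k)(u_k-\kappa)$, so

$$
u_n\le\kappa+(u_j-\kappa)\prod_{k=j}^{n-1}(1-\beta_k). \tag{3}
$$

We use this inequality once in each part.

#### Part A: Within-batch learning

Fix a profile $\pi$, a starting state and an agent $i$, and let Step 2 run forever. Write $q^*$ for the target and $q_k$ for the table $q_{\rm val}$ after $k$ steps. Feed the same trajectory to every starting table $q_0$, and put

$$
d_k=\sup_{\|q_0\|\le\bar q}\|q_k-q^*\|\le2\bar q.
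$$

**Lemma 9.** *Almost surely, $d_k\to0$.*

*Proof.* Let $s_k,a_k,r_k$ be the state and agent $i$'s action and reward at step $k$. Fix a pair $(s,a)$. Let $\beta_k$ be the step size applied to it at step $k$, with $\beta_k=0$ if it is not visited then. Set

$$
\xi_k=r_k+\gamma Mq^*(s_{k+1})-q^*(s_k,a_k).
$$

Neither $\beta_k$ nor $\xi_k$ depends on $q_0$.

Every joint action has positive probability in every state. By Assumption 2, the finite Markov chain $(s_k,a_k)$ is therefore irreducible, so $\sum_k\beta_k=\infty$ almost surely.

The trajectory up to $(s_k,a_k)$ determines $\beta_k$, and by (1) the bounded variable $\xi_k$ has mean zero given that trajectory. Since $\sum_k\beta_k^2\le\sum_\nu\tilde\alpha_\nu^2<\infty$, the partial sums of $\sum_k\beta_k\xi_k$ form an $L^2$-bounded martingale. Hence the series converges almost surely, and its tails $t_k=\sum_{j\ge k}\beta_j\xi_j$ tend to $0$.

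Fix a trajectory on which both conclusions hold for every pair, and let $d=\limsup_kd_k$. Put $u_k=q_k(s,a)-q^*(s,a)+t_k$. Because $t_{k+1}=t_k-\beta_k\xi_k$, the noise cancels in Step 2:

$$
u_{k+1}=(1-\beta_k)u_k+\beta_kv_k,\qquad v_k=t_k+\gamma\big(Mq_k-Mq^*\big)(s_{k+1}).
$$

Let $\kappa>\gamma d$. Since $|v_k|\le|t_k|+\gamma d_k$, there is a $j$ such that $|v_k|\le\kappa$ for all $k\ge j$ and all $q_0$. Applying (3) to $u$ and to $-u$ gives

$$
|q_n(s,a)-q^*(s,a)|\le|t_n|+\kappa+(2\bar q+|t_j|)\prod_{k=j}^{n-1}(1-\beta_k).
$$

The right side does not depend on $q_0$ and tends to $\kappa$. There are finitely many pairs, so $d\le\kappa$. Thus $d\le\gamma d$, and $d=0$. ∎

By Assumption 5 and finiteness, there is a $\delta>0$ such that in every row of every target the largest entry exceeds the others by at least $3\delta$. Call batch $\ell$ *accurate* if, at the end of Step 2, each agent's $q_{\rm val}$ is within $\delta$ of its target under $\pi_\ell$.

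Let $\theta_K$ be $N$ times the largest value of $\mathbb P[d_K>\delta]$ over the finitely many profiles, starting states and agents. Lemma 9 gives $\theta_K\to0$. Given the past, the law of a batch's trajectory depends only on its profile and starting state. Each batch is therefore inaccurate with probability at most $\theta_K$.

#### Part B: Across batches

Choose $m\ge1$ with $(1-\alpha)^m(2\bar q+\delta)<\delta$. The next lemma is deterministic.

**Lemma 10.** *(a) If batch $\ell$ is accurate and $\pi_\ell\in\Pi^\epsilon_{\rm eq}$, then $\pi_{\ell+1}=\pi_\ell$.*

*(b) If agent $i$, and no other agent, revises in each of $m$ consecutive accurate batches, then agent $i$ ends up playing its $\epsilon$-BR to the other agents' unchanged policies.*

*Proof.* Consider a revising agent, a state $s$, the maximizer $a^*$ of its target in $s$, and an action $a\ne a^*$. Let $u=q_{\rm act}(s,a)-q_{\rm act}(s,a^*)$, and let $v$ be the same difference for $q_{\rm val}$. A revision replaces $u$ by $(1-\alpha)u+\alpha v$, and accuracy gives $v\le-\delta$.

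In (a), $u\le0$ before the revision, so $u<0$ after it. Agents who do not revise keep their policies.

In (b), the target is the same in all $m$ batches, so (3) gives $u\le-\delta+(1-\alpha)^m(2\bar q+\delta)<0$ at the end. ∎

For each profile, fix a path to an $\epsilon$-NE as in Definition 4, and let $L\ge1$ bound the lengths of these paths. Put

$$
J=Lm,\qquad \rho=\big((1-\lambda)\lambda^{N-1}\big)^J.
$$

Given $\ell\ge nJ$, divide the $nJ$ batches preceding batch $\ell$ into $n$ blocks of length $J$. For a block, let $i_1,\dots,i_r$ be the agents who move along the path fixed for its starting profile. Call the block *lucky* if $i_1$ alone revises in each of its first $m$ batches, $i_2$ alone in each of the next $m$, and so on up to $i_r$.

Given the history before the block, this prescribes at most $J$ rounds of fresh coins, and so has probability at least $\rho$. Hence the probability that no block is lucky is at most $(1-\rho)^n$. The probability that one of the $nJ$ batches is inaccurate is at most $nJ\theta_K$.

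Outside these two events, Lemma 10(b) carries play along the path to an $\epsilon$-NE during a lucky block, and Lemma 10(a) holds it there up to batch $\ell$. This proves (2).

Given $\eta>0$, choose $n$ with $(1-\rho)^n\le\eta/2$ and put $\widetilde\ell=nJ$. Then choose $\widetilde K$ so that $nJ\theta_K\le\eta/2$ for all $K\ge\widetilde K$. ∎

### A.2 Proof of Proposition 7

Take one state and $\gamma=0$. Agent 1 chooses a row and agent 2 a column:

| | $+$ | $-$ |
|---|---|---|
| 1 | $1,\,-1$ | $-1,\,1$ |
| 2 | $0,\,2$ | $0,\,-2$ |
| 3 | $0,\,-1$ | $0,\,1$ |

Each agent's reward averages to zero over the opponent's actions. The opponent's exploration therefore multiplies expected rewards by $1-\epsilon$ and leaves best responses unchanged. The only $\epsilon$-NE has base $(3,-)$. The game is weakly acyclic, by the paths

$$
(2,-)\to(2,+)\to(1,+)\to(1,-)\to(3,-)\quad\text{and}\quad(3,+)\to(3,-).
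$$

With probability $1/4$, agent 1 starts with $q_{\rm act}(2)>0>q_{\rm act}(3)$. Both actions always pay zero, so each batch multiplies these entries by factors in $[1-\alpha,1]$. Their signs persist, and action 3 never becomes the base action. ∎

### A.3 Proof of Theorem 8

**Targets.** Suppose the opponent cooperates with probability $\sigma(s)$ in state $s$. For an $\epsilon$-greedy policy with values $V$, the action value of $D$ minus that of $C$ is

$$
\sigma(s)(T-R)+(1-\sigma(s))(P-S)-\gamma\sigma(s)X,\qquad X=V(\mathrm{BC})-V(\mathrm{A1D}).
$$

If these signs agree with the policy's base, its action values solve (1) and are the target. We find $X$ by subtracting the two Bellman equations for $V$.

- Against AD or AC, playing AD gives $X=0$. The target differences in (BC, A1D) are $(x,x)$ and $(y,y)$, respectively.
- Against GT, playing GT gives $X=(1-\epsilon)(R-P)+\gamma(1-\epsilon)X$. So $X=W$, and the differences are $(-b,c)$.
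- Against AGT, playing AD makes $(1+\gamma h(1-\epsilon))X$ equal to the expected stage reward in BC minus that in A1D. This is negative, so both differences are positive.

**Part (i).** The only negative target difference is the one in BC against GT. Hence (GT, GT) is never left, so the limit defining BoA exists. The region $\{\Delta_1(\mathrm{BC})>0,\ \Delta_2(\mathrm{BC})>0\}$, which we call the *trap*, is never left either. These disjoint sets have initial probabilities $1/16$ and $1/4$.

**Part (ii).** While a target difference $\Delta^*$ stays fixed, $n$ revisions multiply $\Delta-\Delta^*$ by $(1-\alpha)^n$. Put $\tau=\alpha\ell$. As $\alpha,\lambda\to0$, this factor tends to $e^{-\tau}$ in probability, uniformly on bounded intervals. The limiting motion is thus $d\Delta/d\tau=\Delta^*-\Delta$. In the variables $Z=e^\tau\Delta/w$ and $t=(e^\tau-1)/w$, it becomes

$$
dZ/dt=\Delta^*.
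$$

Each coordinate of $Z$ has the sign of the corresponding $\Delta$ and moves at constant velocity until the opponent changes policy. Positive A1D coordinates stay positive. Below, $U_1,U_2,U_3$ are independent and uniform on $[0,1]$, so that $\mathbb P[U_1<zU_2]=\varphi(z)$.

*From (AD, GT).* The coordinate $Z_1(\mathrm{BC})$ falls from $U_1$ at speed $b$, and $Z_2(\mathrm{BC})$ rises from $-U_2$ at speed $x$. Play enters (GT, GT) if $U_1/b<U_2/x$, and the trap if the inequality is reversed. The probability of (GT, GT) is $\hat B$.

*From (AC, GT).* The coordinate $Z_1(\mathrm{A1D})$ rises from $-U_1$ at speed $c$, and $Z_2(\mathrm{BC})$ rises from $-U_2$ at speed $y$. Meanwhile $Z_1(\mathrm{BC})$ stays negative. Play enters (GT, GT) if $U_1/c<U_2/y$, so the probability is at least $\hat C$.

*From (AC, AD).* Agent 1's coordinates rise from $(-U_1,-U_2)$ at speed $x$, and $Z_2(\mathrm{BC})$ rises from $U_3$ at speed $y$. If $U_1<U_2$, play enters the trap. Otherwise agent 1 switches to GT at time $U_2/x$, and $Z_2(\mathrm{BC})$ starts to fall at speed $b$. Play reaches (GT, GT) exactly when this coordinate hits zero before time $U_1/x$, that is, when

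$$
b(1-U_1)+(b+y)U_2+xU_3<b.
$$

This inequality already implies $U_2<U_1$. In the nonnegative coordinates $(1-U_1,U_2,U_3)$, it describes a simplex of volume $b^3/(6bx(b+y))$. Only the part with $U_3>1$ lies outside the unit cube. That part is a similar simplex with ratio $\max(b-x,0)/b$, so the probability is $\hat D$.

Each event above is settled by at most two sign changes, and competing crossing times are almost surely distinct. An agent's sign change does not alter its own target, so the coordinate passes straight through zero. Applying the convergence from one sign change to the next shows that the discrete dynamics make the same changes, with probability tending to one.

The sixteen initial profiles are equally likely. The profile (GT, GT) contributes $1$, and the four in the trap contribute $0$. Each of the three cases above occurs twice by symmetry, and the other five profiles contribute between $0$ and $1$. Summing gives (ii).

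**Part (iii).** As $(\gamma,\epsilon)\to(1,0)$, we have $x\to P$, $y\to1-R$ and $b\to\infty$. Hence $\hat B\to1$ and $\hat D\to1/2$.

Since $1-\gamma(1-\epsilon)\ge\epsilon=2h$, we have $c\ge x-(R-P)/2$. Therefore $\liminf c\ge(3P-R)/2>1-R$. In particular $b,c>0$ near the limit, and

$$
\liminf\hat C\ge1-\frac{1-R}{3P-R}=\frac{3P-1}{3P-R}.
$$

Substituting into (ii) completes the proof. ∎
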